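# Learning Halfspaces under Additive Input Noise when a Constant Fraction of the Examples Is Clean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linearly separable data whose training inputs are shifted by independent random vectors. The noise law is arbitrary, except that it is zero with probability at least $\alpha$ and the learner can sample from it. For every fixed $\alpha>0$ we give a real-arithmetic algorithm that reaches clean error $\epsilon$ under any data distribution, in time polynomial in the dimension, $1/\epsilon$ and the logarithm of the inverse margin. The degree of the polynomial is $\exp(O(\log^2(2/\alpha)))$, and degree $\Omega(1/\alpha)$ is necessary. When the noise is unknown but spherically symmetric, polynomially many examples still suffice. For Gaussian contamination of unknown rate and scale, with the scale in a given exponentially wide range, so does polynomial time.

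## 1 Introduction

Measurement errors often affect the inputs of a learning problem and leave its labels intact. Noy and Crammer [1] designed boosting-like algorithms for this situation, starting from PAC-Bayes bounds with Laplace posteriors. They tested them by adding large random vectors to a fraction of the training inputs. Their evidence of robustness is experimental, and it raises a basic question: when can the clean classifier be recovered from such data?

Suppose that the noise has law $\nu$ and vanishes with probability at least $\alpha$. If $\alpha>1/2$ and $\nu$ can be sampled, the answer is easy. The series $\sum_k(\delta_0-\nu)^{*k}$ converges and inverts the noise, so one can simulate a statistical-query learner for halfspaces [2, 3].

This reasoning fails at $\alpha=1/2$. The characteristic function of $\nu$ may then have zeros, and for smaller $\alpha$ it may vanish at most frequencies. Already at $\alpha=1/2$, a class of two functions can require a number of examples exponential in the bit length of the inputs (Theorem 8(c)).

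We show that halfspaces have no such threshold. **For separable data and any independent additive noise that can be sampled, every constant fraction of clean examples allows polynomial-time, distribution-free learning to arbitrarily small error** (Theorem 5). The noise may be discrete, asymmetric, degenerate or heavy-tailed. The learner is never told which examples are clean. To our knowledge, no polynomial bound was known for general noise with $\alpha\le1/2$, even on the sample size.

We then remove access to the noise. Spherical symmetry is enough for polynomial sample size (Theorem 6). The synthetic noise model of [1], with both parameters unknown, admits polynomial time (Theorem 7).

The proof uses the fact that the margins of a good classifier lie on one side of zero. Their Fourier transform therefore continues into the upper half-plane, where the noise is damped by the Laplace kernel $e^{-\lambda|t|}$. We move up this half-plane in $O(\log(2/\alpha))$ steps. Each step makes one more decreasing loss estimable. The gradient of its Gibbs risk under a Laplace posterior either cuts the set of candidate classifiers, or certifies that few margins are very negative. That certificate makes the next step possible.

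## 2 Problem Setting

Examples $(\boldsymbol x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn from an unknown distribution. We assume that $\|\boldsymbol x\|\le1$ and that some unit vector $\boldsymbol w^*$ satisfies $y\,\boldsymbol w^*\cdot\boldsymbol x\ge\gamma$ almost surely. The learner observes independent copies of
$$(\boldsymbol x+\boldsymbol\xi,\;y),\qquad \boldsymbol\xi\sim\nu\ \text{ independent of }(\boldsymbol x,y),\qquad \nu(\{0\})\ge\alpha .$$
It is given $\alpha\in(0,1]$ and $\gamma,\epsilon,\delta\in(0,\frac12]$. With probability $1-\delta$ it must return $\boldsymbol w$ with
$$\mathrm{err}(\boldsymbol w)=\Pr(y\,\boldsymbol w\cdot\boldsymbol x\le0)\le\epsilon .$$

Our upper bounds depend on $\gamma$ only through $\log(1/\gamma)$. For separable inputs of $b$ bits this is $\mathrm{poly}(d,b)$, so no large margin is assumed. Running time counts real arithmetic operations, elementary functions and random draws.

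The norm $\|\cdot\|$ is Euclidean, and $C$ denotes a large absolute constant. We write $C_\alpha$ for a quantity of the form $\exp(O(\log^2(2/\alpha)))$, which may change between statements. A *Laplace vector* $\boldsymbol\eta$ has density $2^{-d}e^{-\|\boldsymbol\eta\|_1}$. For $\zeta=\omega+i\lambda$ with $\lambda>0$, let $\Pi_\zeta$ be the Cauchy law with center $\omega$ and scale $\lambda$.

## 3 Losses that Can Be Estimated through the Noise

This section is one-dimensional. Set
$$\beta=\alpha/50,\qquad m=40/\beta,\qquad K=24(m+1)^2/\beta .$$
Fix an integer $P\ge P_0(\alpha)=2^{C/\alpha}$, and powers of two $R,\Lambda\in[2,2^{P/4}]$.

Let $h(\lambda)=\mathrm E\,e^{-\lambda|\Xi_0|}$ for some real random variable $\Xi_0$, and assume $h\ge\alpha/2$. The *ladder* of $h$ starts at $\lambda_0=1/R$. Given $\lambda_j<\Lambda$, let $\lambda_{j+1}$ be the least power of two in $(\lambda_j,\Lambda]$ with $h(\lambda_{j+1})<\frac34h(\lambda_j)$, or $\Lambda$ if there is none. The ladder ends at $\lambda_J=\Lambda$, and $J\le1+\log_{4/3}(2/\alpha)$. Define
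$$Q_J=P^{10},\qquad Q_j=Q_{j+1}^K,\qquad t_j=\frac{\log Q_j}{\lambda_j}.$$
Then $t_0\ge R$. Since $K^J\le C_\alpha$ and $P\ge P_0(\alpha)$, we have
$$Q_0^{m}\le P^{C_\alpha},\qquad e^{-P}\le Q_0^{-2m}. \tag{1}$$

For a symmetric random variable $\Xi$ and $\operatorname{Im}\zeta\ge0$, write $H(\zeta)=\mathrm E\,e^{i\zeta|\Xi|}$. On the real line $\operatorname{Re}H$ is the characteristic function of $\Xi$, and it may vanish. At the heights of the ladder it stays positive on long segments.

**Lemma 1** *Assume $|H(i\lambda)-h(\lambda)|\le3/P$ for all $\lambda\ge0$. Then $\operatorname{Re}H(\omega+i\lambda_j)\ge2\beta$ for all $j<J$ and $|\omega|\le\beta\lambda_{j+1}/2$.*

We next build losses that use only frequencies on these segments.

**Lemma 2** *Let $j<J$ and $Q=Q_j$. There is a non-increasing Lipschitz function $\ell_j:\mathbb R\to[0,Q^3]$ with the following properties.*

*(a) For $t\ge0$, we have $\ell_j(t)\le2P$ and $t\ell_j'(t)\ge-2P$.*

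*(b) For $-R\le t\le-t_{j+1}$, both $\ell_j(t)$ and $t\ell_j'(t)$ (where defined) are at least $Q_{j+1}^{m+1}$.*

*(c) There is a random pair $(B,\omega)$, with $|B|\le Q^2$ and $|\omega|\le\beta\lambda_{j+1}/2$, such that*
$$\big|\ell_j(t)-\mathrm E\,Be^{i(\omega+i\lambda_j)t}\big|\le Qe^{-P}\quad\text{if } t\ge-t_j,\ |t|\le R .$$
*The pair can be sampled, with $B$ accurate to $\theta$, in time $\mathrm{poly}(Q/\theta)$.*

**Lemma 3** *Assume the hypothesis of Lemma 1, and let $j<J$ and $Q=Q_j$. There is a random pair $(\Gamma,s)$, independent of $\Xi$, with $|\Gamma|\le Q^{m/2+4}$ and*
$$\big|\mathrm E\operatorname{Re}\big(\Gamma e^{is(t+\Xi)}\big)-\ell_j(t)\big|\le Q^{-16}\quad\text{if } t\ge-t_j,\ |t|\le R .$$
*The law of $s$ is a mixture of laws $\Pi_{\omega+i\lambda_j}$ with $|\omega|\le\Lambda$. Given draws of $\Xi$, the pair can be sampled, with mean error $\theta$ in $\Gamma$, in time $\mathrm{poly}(Q^m/\theta)$.*

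Thus $\ell_j$ can be estimated from noisy margins once few clean margins lie below $-t_j$. By Lemma 2(b), a small value of $\ell_j$ then shows that few lie below $-t_{j+1}$.

## 4 Learning Algorithm

The losses are not convex, and we do not minimize them. We use only their monotonicity, which turns gradients into cutting planes. The pseudo-code appears in Appendix D.

**Lemma 4** *Let $\boldsymbol Z\in\mathbb R^d$ be random, with $\|\boldsymbol Z\|_\infty\ge2^{-D}$ and $\|\boldsymbol Z\|\le2^D$ for an integer $D\ge1$. Let $\boldsymbol\xi$ be independent and symmetric, with $\Pr(\boldsymbol\xi=0)\ge\alpha$. Let $\|\boldsymbol c\|\le1$ and $P\ge\max\{d,8D,P_0(\alpha)\}$. Given draws of $\boldsymbol Z+\boldsymbol\xi$ and separate draws of $\boldsymbol\xi$, the procedure* Cut *runs in time $P^{C_\alpha}$. With probability at least $1-P^{-2}$ it returns one of the following:*

- *a classifier $\boldsymbol w$ with $\Pr(\boldsymbol w\cdot\boldsymbol Z\le0)\le2/P$;*
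- *a cut $\boldsymbol g\ne0$ such that $\boldsymbol g\cdot(\boldsymbol v-\boldsymbol c)\le\|\boldsymbol g\|/(2d)$ whenever $\|\boldsymbol v-\boldsymbol c\|\le1$ and $\boldsymbol v\cdot\boldsymbol Z\ge0$ almost surely.*

Combining this with the ellipsoid method gives our main result.

**Theorem 5** *In the setting of Section 2, suppose the learner can also draw independent samples from $\nu$. There is an algorithm that, with probability at least $1-\delta$, returns $\boldsymbol w$ with $\mathrm{err}(\boldsymbol w)\le\epsilon$. Its running time and number of draws are at most*
$$\left(\frac{d\log(2/\gamma)}{\epsilon\delta}\right)^{C_\alpha}.$$

Affine halfspaces are covered by adding a constant, noise-free coordinate. Weighted votes over $d$ bounded features, the setting of [1], are covered by rescaling.

## 5 Unknown Noise

Suppose that $\nu$ is invariant under orthogonal maps. Its projections onto all directions then have one common law. The learner may be unable to identify that law, but it can find a classifier that is good under every explanation of the data.

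**Theorem 6** *In the setting of Section 2, suppose $\nu$ is invariant under orthogonal maps and otherwise unknown. A learner with no access to $\nu$ achieves $\mathrm{err}(\boldsymbol w)\le\epsilon$ with probability at least $1-\delta$ from*
$$\big(d+\log(1/\delta)\big)\left(\frac{\log(2/\gamma)}{\epsilon}\right)^{C_\alpha}$$
*examples. No bound on its running time is claimed.*

For the noise of the synthetic experiments in [1], the learner can be made efficient.

**Theorem 7** *In the setting of Section 2, suppose $\nu=(1-p)\delta_0+p\,\mathcal N(0,\sigma^2I)$. Here $p\le1-\alpha$ and $\sigma\in[2^{-b},2^b]$ are unknown, and $b\ge1$ is given. A learner with no access to $\nu$ achieves $\mathrm{err}(\boldsymbol w)\le\epsilon$ with probability at least $1-\delta$ in time $\big(bd\log(2/\gamma)/(\epsilon\delta)\big)^{C_\alpha}$.*

## 6 Lower Bounds

The exponent must grow as $\alpha$ decreases, some information on the noise is needed, and the result does not extend to all simple classes. These bounds allow arbitrary output hypotheses and ask only for success probability $2/3$.

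**Theorem 8**

*(a) Let $\alpha\le1/20$, and let $\epsilon$ be sufficiently small in terms of $\alpha$. There is a noise law on $\mathbb R^2$ with $\nu(\{0\})=\alpha$ under which learning with margin $\gamma=\alpha^2/(C\log(1/\epsilon))$ requires $\epsilon^{-1/(40\alpha)}$ examples, even if $\nu$ is known.*

*(b) Let $0<p<1$. Suppose it is known only that $\nu$ is centrally symmetric and $\nu(\{0\})=1-p$. Then no number of examples guarantees error below $p/4$, even for $d=2$ and $\gamma=1/5$.*

*(c) On $\{1,\dots,2n\}$, there are a class of two functions and a known additive noise with $\nu(\{0\})=1/2$ for which error below $1/2$ requires $\Omega(n)$ examples.*

## 7 Related Work

Distribution-free halfspace learning tolerates random label noise [2], and Massart label noise up to the noise rate [4]. Malicious corruption of examples forces an error proportional to the corruption rate in the worst case [5]. Constant malicious rates can be tolerated under assumptions on the clean distribution [6, 7]. Attribute noise has been studied for Boolean classes [8, 9, 10], and for online learning with several noisy copies of each input [11]. We use one copy and assume only separability of the bounded clean data.

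In statistics, our observation scheme is the partial contamination model of Hesse [12]. Lepski and Willer [13] estimate densities in this model, assuming that the characteristic function of the noise is bounded away from zero. Delaigle and Meister [14] show that a finite left endpoint can compensate for zeros of that function. Brunel, Klusowski and Yang [15] estimate convex supports from noisy data, with computation exponential in the dimension.

The closest work in spirit is lossy population recovery. Moitra and Saks [16] used complex analysis to handle any constant erasure rate. Polyanskiy, Suresh and Wu [17] found the optimal exponent and its transition at $1/2$. That problem concerns one specific channel, whose data lie on one side of a known point. Here the channel is arbitrary, and the direction in which the data are one-sided must be found.

Several ingredients are classical. Lemma 3 uses a Carleman formula [18]. The window in Lemma 2 is the square of the Fourier transform of Kaiser's window [19]. The cross-convolution identity in Theorems 6 and 7 comes from blind channel identification [20], and shallow cuts are described in [21]. The proof of Theorem 8(a) uses the generating-function approach of [17].

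## 8 Conclusions

For separable data and independent additive noise that can be sampled, halfspaces remain learnable in polynomial time from any constant fraction of clean examples. The exponents are large, so the algorithm is not a practical replacement for boosting. Two questions remain open. One is the true exponent, between $\Omega(1/\alpha)$ and $C_\alpha$. The other is whether Theorem 6 has an efficient version.

## A Proof of Lemma 1

**Proof:** For $v\ge0$ we have $1-\cos v\le3(1-e^{-v})$. Indeed, by concavity the right side is at least $v$ on $[0,\log3]$, and it is at least $2$ afterwards. Therefore,
$$\operatorname{Re}H(\omega+i\lambda_j)=\mathrm E\big[e^{-\lambda_j|\Xi|}\cos(\omega\Xi)\big]\ge3H\big(i(\lambda_j+|\omega|)\big)-2H(i\lambda_j).$$
Since $\lambda_j\le\lambda_{j+1}/2$, we have $\lambda_j+|\omega|\le(1+\beta)\lambda_{j+1}/2$. Using $e^{-v}-e^{-(1+\beta)v}\le\beta$ and the minimality of $\lambda_{j+1}$,
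$$h(\lambda_j+|\omega|)\ge h(\lambda_{j+1}/2)-\beta\ge\tfrac34h(\lambda_j)-\beta .$$
Replacing $H$ by $h$ in the first display costs at most $15/P$. We conclude that
$$\operatorname{Re}H(\omega+i\lambda_j)\ge\tfrac14h(\lambda_j)-3\beta-\tfrac{15}{P}\ge\tfrac\alpha8-3\beta-\tfrac{15}P\ge2\beta .\qquad\blacksquare$$

## B Proof of Lemma 2

**Proof:** Set
$$q=\log Q_{j+1},\qquad n=(m+1)q,\qquad\Delta=\frac{\beta q}4,\qquad a=\frac{2n^2}{\Delta},\qquad r=\frac4{\beta\lambda_{j+1}} .$$
Then $2\le\Delta\le a/2$, $e^{3a}=Q$ and $\Delta r=t_{j+1}$. Define the window and its tail integral,
$$\psi(t)=\frac{\sin^2\sqrt{t(t+2a)}}{t(t+2a)},\qquad\Psi(t)=\int_t^\infty\psi(v)\,dv .$$
The function $\psi$ is entire of exponential type $2$. On the real line it is non-negative and symmetric about $-a$.

For $t\ge0$ we have $\psi(t)\le\min\{1,t^{-2}\}$. On $[-2a,0]$ we have $\psi(t)=(\sinh v/v)^2$, where $v^2=|t|(2a-|t|)\le a^2$. Hence,
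$$\Psi(0)\le2,\qquad\|\psi\|_1\le4+2ae^{2a}\le Q .$$
If $\Delta/2\le-t\le2\Delta$, then $v^2\ge a\Delta/2=n^2$. Since $(\sinh v/v)^2\ge e^v$ for $v\ge5$,
$$\psi(t)\ge e^n=Q_{j+1}^{m+1}\qquad\text{on }[-2\Delta,-\Delta/2]. \tag{2}$$

We define
$$S(t)=\sum_{k=0}^{P-1}\Psi\Big(\frac t{2^kr}\Big),\qquad\ell_j(t)=\min\{e^{-\lambda_jt},Q\}\,S(t).$$
Both factors are non-negative, non-increasing, bounded and Lipschitz. Also $\ell_j\le PQ^2\le Q^3$.

(a) For $t\ge0$ we have $S(t)\le2P$. As $v\psi(v)\le1$ for $v\ge0$, we also have $t|S'(t)|\le P$. Thus,
$$-t\ell_j'(t)\le\lambda_jte^{-\lambda_jt}\cdot2P+P\le2P .$$

(b) Since $R/(\Delta r)\le R\Lambda\le2^{P/2}$, some $k<P$ satisfies $|t|/(2^kr)\in[\Delta,2\Delta]$. The first factor of $\ell_j$ is at least one for $t<0$. By (2),
$$t\ell_j'(t)\ge|t|\,|S'(t)|\ge\Delta e^n,\qquad\ell_j(t)\ge\Psi(-\Delta)\ge\tfrac\Delta2e^n .$$

(c) Let $\hat\psi(\omega)=\int\psi(v)e^{-i\omega v}dv$. By the Paley–Wiener theorem $\hat\psi$ is supported on $[-2,2]$, and $|\hat\psi|\le Q$. Fourier inversion gives
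$$\Psi(v)=\Psi(0)+\frac1{2\pi}\int_{-2}^2\hat\psi(\omega)\frac{1-e^{i\omega v}}{i\omega}\,d\omega .$$
Deleting the range $|\omega|<e^{-3P}$ changes this by at most $Q|v|e^{-3P}$. For $|t|\le R$, all arguments $v=t/(2^kr)$ satisfy $|v|\le e^P$. By (1), the total change in $S(t)$ is at most $PQe^{-2P}\le e^{-P}$.

Let $\omega'$ have a uniform sign, with $\log|\omega'|$ uniform on $[-3P,\log2]$. The truncated expression for $\Psi(v)$ equals
$$\Psi(0)+\mathrm E\,\rho(\omega')-\mathrm E\,\rho(\omega')e^{i\omega'v},\qquad\rho(\omega')=\frac{3P+\log2}{\pi i}\,\hat\psi(\omega')\operatorname{sign}(\omega'),$$
and $|\rho|\le PQ$. Choose $k$ uniformly, and choose one of these three terms uniformly. Let $B$ be $3P$ times its coefficient. Let $\omega$ be its frequency as a function of $t$, which is $0$ or $\omega'/(2^kr)$. Then
$$|B|\le3P^2Q\le Q^2,\qquad|\omega|\le2/r=\beta\lambda_{j+1}/2,\qquad|S(t)-\mathrm E\,Be^{i\omega t}|\le e^{-P}.$$
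For $t\ge-t_j$, the first factor of $\ell_j$ is $e^{-\lambda_jt}\le Q$, which gives the bound in (c).

Finally, $\psi$ has quadratic decay and $|\psi'|\le Q$. Quadrature therefore computes $\Psi(0)$ and $\hat\psi$ to accuracy $\theta$ in time $\mathrm{poly}(Q/\theta)$. ■

## C Proof of Lemma 3

**Proof:** Draw $(B,\omega)$ as in Lemma 2, put $\zeta=\omega+i\lambda_j$, and draw $s\sim\Pi_\zeta$. With $L=(20/\beta)\log Q$, define
$$\Gamma=\frac{B\,e^{i(s-\zeta)t_j}\,e^{L(H(s)-H(\zeta))}}{\max\{\operatorname{Re}H(s),\beta\}} .$$
We have $|e^{i(s-\zeta)t_j}|=e^{\lambda_jt_j}=Q$, and $\operatorname{Re}H(\zeta)\ge2\beta$ by Lemma 1. Thus $|\Gamma|\le Q^3e^L/\beta\le Q^{m/2+4}$.

Fix $t\ge-t_j$. By symmetry $\mathrm E_\Xi\,e^{is\Xi}=\operatorname{Re}H(s)$, so
$$\mathrm E_\Xi\,\Gamma e^{is(t+\Xi)}=B\,\chi(s)f(s),$$
where
$$\chi(s)=\frac{\operatorname{Re}H(s)}{\max\{\operatorname{Re}H(s),\beta\}},\qquad f(z)=e^{-i\zeta t_j}\,e^{iz(t+t_j)}\,e^{L(H(z)-H(\zeta))}.$$
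Since $t+t_j\ge0$, the function $f$ is bounded and analytic in the upper half-plane, and continuous up to the boundary. Poisson's formula yields
$$\int f\,d\Pi_\zeta=f(\zeta)=e^{i\zeta t}.$$

The factor $\chi(s)$ differs from one only when $\operatorname{Re}H(s)<\beta$. In that case $|1-\chi(s)|\le2/\beta$ and $|f(s)|\le Qe^{-\beta L}=Q^{-19}$. Together with Lemma 2(c), the total error for $|t|\le R$ is at most
$$Q^2\cdot\frac2\beta\,Q^{-19}+Qe^{-P}\le Q^{-16}.$$
Taking real parts does not increase it.

It remains to compute $\Gamma$. It is a Lipschitz function of $B$, $H(s)$ and $H(\zeta)$ on their ranges, with constant $Q^{O(m)}$. Each value of $H$ is the mean of a variable of modulus at most one. Empirical averages of $\mathrm{poly}(Q^m/\theta)$ fresh draws therefore suffice. We project the result onto the disc of radius $Q^{m/2+4}$, so the bound on $|\Gamma|$ is kept. ■

## D Cut Pseudo-code

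**Input:** Draws of $\boldsymbol Z+\boldsymbol\xi$ and of $\boldsymbol\xi$, a center $\boldsymbol c$, and parameters $\alpha,D,P$.

**Initialization:**

- Set $\boldsymbol w=\boldsymbol c+P^{-2}\boldsymbol U$, with $\boldsymbol U$ uniform on $[-1,1]^d$. Call $\boldsymbol v$ *near* if $\|\boldsymbol v-\boldsymbol w\|_1\le P^{-7}$.
- Let $h(\lambda)$ be the average of $e^{-\lambda|\boldsymbol w\cdot\boldsymbol\xi|}$ over $P^3$ noise draws. Abort if fewer than an $\alpha/2$ fraction of these draws are zero.
- Build the ladder of $h$, with $R=2^{D+1}$ and with $\Lambda$ the least power of two above $2^DP^{12}$. Set $\sigma_1=P^{-9}$.

**Loop** for $j=0,\dots,J-1$, with $Q=Q_j$ and $\sigma_2=Q^{-4}$. Repeat $\lceil Q^9\rceil$ times:

- Draw $\boldsymbol u=\boldsymbol w+\sigma_1\boldsymbol\eta$, where $\boldsymbol\eta$ is a Laplace vector.
- Let $\boldsymbol g$ be the average of $\lceil Q^{Cm}\rceil$ independent copies of
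$$\sigma_2^{-1}\operatorname{Re}\big(\Gamma e^{is\,\boldsymbol w'\cdot(\boldsymbol Z+\boldsymbol\xi)}\big)\operatorname{sign}(\boldsymbol\eta'),\qquad\boldsymbol w'=\boldsymbol u+\sigma_2\boldsymbol\eta'.$$
Here $\boldsymbol\eta'$ is a fresh Laplace vector. The pair $(\Gamma,s)$ is that of Lemma 3 for $\Xi=\boldsymbol w'\cdot\boldsymbol\xi$, computed with $\theta=Q^{-10}$. A copy is replaced by zero if $\boldsymbol w'$ is not near.
- If $\boldsymbol u$ is near and $\boldsymbol u\cdot\boldsymbol g\ge1$, return the cut $\boldsymbol g$.

**Output:** The classifier $\boldsymbol w$.

## E Proof of Lemma 4

**Proof:** The running time follows from (1) and Lemma 3. Every near $\boldsymbol v$ satisfies $\|\boldsymbol v-\boldsymbol c\|\le1/(2d)$, hence $\|\boldsymbol v\|\le2$ and $|\boldsymbol v\cdot\boldsymbol Z|\le R$.

*One ladder serves all near vectors.* For fixed $\boldsymbol\xi\ne0$, the density of $\boldsymbol w\cdot\boldsymbol\xi$ is at most $P^2/(2\|\boldsymbol\xi\|_\infty)$. By Markov's inequality, with probability at least $1-P^{-3}$ over $\boldsymbol w$,
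$$\Pr_{\boldsymbol\xi}\big(|\boldsymbol w\cdot\boldsymbol\xi|<P^{-6}\|\boldsymbol\xi\|_\infty\big)\le1/P .$$
Outside this exceptional set, every near $\boldsymbol v$ has $|\boldsymbol v\cdot\boldsymbol\xi-\boldsymbol w\cdot\boldsymbol\xi|\le|\boldsymbol w\cdot\boldsymbol\xi|/P$. This implies, for all $\lambda\ge0$,
$$\big|e^{-\lambda|\boldsymbol v\cdot\boldsymbol\xi|}-e^{-\lambda|\boldsymbol w\cdot\boldsymbol\xi|}\big|\le1/P .$$
By the Dvoretzky–Kiefer–Wolfowitz (DKW) and Hoeffding inequalities, with probability at least $1-3e^{-2P}$ the procedure does not abort and
$$\sup_\lambda\big|h(\lambda)-\mathrm E\,e^{-\lambda|\boldsymbol w\cdot\boldsymbol\xi|}\big|\le1/P .$$
We condition on these events. The hypothesis of Lemma 1 then holds for $\Xi=\boldsymbol v\cdot\boldsymbol\xi$, for every near $\boldsymbol v$.

*The two Laplace perturbations.* Since $\mathrm E\,e^{\|\boldsymbol\eta\|_1/2}=2^d$, both $\boldsymbol u$ and $\boldsymbol w'$ are near except with probability $2^{d+1}e^{-P^2/4}\le e^{-P}$.

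Let $\rho=\sigma_2/\sigma_1\le P^{-31}$. Translating the density of $\boldsymbol u$ by $\sigma_2\boldsymbol\eta'$ changes it by a factor between $e^{-\rho\|\boldsymbol\eta'\|_1}$ and $e^{\rho\|\boldsymbol\eta'\|_1}$. These factors have means $(1+\rho)^{-d}$ and $(1-\rho)^{-d}$. Hence,
$$\text{the densities of }\boldsymbol u\text{ and }\boldsymbol w'\text{ are within a factor }2\text{ of each other.} \tag{3}$$

*The induction.* Consider the statement
$$\Pr_{\boldsymbol u,\boldsymbol Z}(\boldsymbol u\cdot\boldsymbol Z<-t_j)\le Q_j^{-m}. \tag{$4_j$}$$
It holds for $j=0$ because $t_0\ge R$. Fix a level $j<J$ at which it holds. Write $Q=Q_j$, $\ell=\ell_j$ and $T=\boldsymbol w'\cdot\boldsymbol Z$.

The Gibbs risk $\mathrm E[\ell(T)\mid\boldsymbol u]$ has gradient
$$\boldsymbol G(\boldsymbol u)=\mathrm E[\ell'(T)\boldsymbol Z\mid\boldsymbol u]=\sigma_2^{-1}\,\mathrm E[\ell(T)\operatorname{sign}(\boldsymbol\eta')\mid\boldsymbol u].$$
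The second form comes from differentiating the Laplace density, and it gives $\|\boldsymbol G\|\le\sqrt d\,Q^7$. The first form and $\ell'\le0$ give
$$\boldsymbol G(\boldsymbol u)\cdot\boldsymbol v\le0\qquad\text{whenever }\boldsymbol v\cdot\boldsymbol Z\ge0\text{ almost surely.} \tag{5}$$

*The gradient estimates are accurate.* By (3) and $(4_j)$, the probability that $\boldsymbol w'$ is not near or that $T<-t_j$ is at most $3Q^{-m}$. On this event, the scalar estimate of $\ell(T)$ errs by at most $2Q^{m/2+4}$. Off this event, its bias given $(\boldsymbol w',\boldsymbol Z)$ is at most $Q^{-16}$ by Lemma 3. The mean absolute conditional bias is therefore at most $2Q^{-16}$.

It follows that, with exact $\Gamma$, the bias of $\boldsymbol g$ given $\boldsymbol u$ has mean norm at most $2\sqrt d\,Q^{-12}$. By Markov's inequality, it is at most $1/16$ for all the sampled $\boldsymbol u$, except with probability $Q^{-2}/2$. Numerical error and sampling error add at most $1/16$, the latter by Hoeffding's inequality. Thus, with probability at least $1-Q^{-2}$,
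$$\|\boldsymbol g-\boldsymbol G(\boldsymbol u)\|\le1/8\qquad\text{throughout level }j. \tag{6}$$

*A returned cut is valid.* Suppose $\boldsymbol u$ is near and $\boldsymbol u\cdot\boldsymbol g\ge1$. A vector $\boldsymbol v$ as in the lemma has $\|\boldsymbol v\|\le2$. By (5) and (6),
$$\boldsymbol g\cdot(\boldsymbol v-\boldsymbol c)=\boldsymbol g\cdot\boldsymbol v-\boldsymbol g\cdot\boldsymbol u+\boldsymbol g\cdot(\boldsymbol u-\boldsymbol c)\le\frac14-1+\frac{\|\boldsymbol g\|}{2d}.$$

*Either a cut is found or the induction continues.* Let $I_j=\mathrm E[T\ell'(T)]$. Then
$$\mathrm E[\boldsymbol u\cdot\boldsymbol G(\boldsymbol u)]=I_j-\sigma_2\,\mathrm E[\ell'(T)\,\boldsymbol\eta'\cdot\boldsymbol Z].$$
Given $(\boldsymbol\eta',\boldsymbol Z)$, the density of $T$ is at most $1/(2\sigma_1\|\boldsymbol Z\|_\infty)$. Also $\int|\ell'|\le Q^3$ and $|\boldsymbol\eta'\cdot\boldsymbol Z|\le\|\boldsymbol\eta'\|_1\|\boldsymbol Z\|_\infty$. So the last term has absolute value at most
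$$\frac{\sigma_2\,d\,Q^3}{2\sigma_1}\le\frac12 .$$

Suppose first that $I_j\ge5$. By Cauchy–Schwarz, vectors $\boldsymbol u$ that are not near contribute at most $2\sqrt d\,Q^7e^{-P/2}\le1/2$ to $\mathrm E[\boldsymbol u\cdot\boldsymbol G]$. Near vectors satisfy $\boldsymbol u\cdot\boldsymbol G\le Q^8$. Hence,
$$\Pr(\boldsymbol u\text{ is near and }\boldsymbol u\cdot\boldsymbol G(\boldsymbol u)\ge2)\ge Q^{-8}.$$
Such a vector is drawn except with probability $e^{-Q}$. By (6), the procedure then returns a cut.

Suppose instead that $I_j<5$. Lemma 2(a,b), together with $t\ell'(t)\ge0$ for $t<0$, gives
$$\Pr(-R\le T\le-t_{j+1})\le(2P+5)\,Q_{j+1}^{-m-1}.$$
By (3),
$$\Pr(\boldsymbol u\cdot\boldsymbol Z<-t_{j+1})\le2(2P+5)\,Q_{j+1}^{-m-1}+e^{-P}\le Q_{j+1}^{-m},$$
which is $(4_{j+1})$.

*Termination.* The numbers $I_j$ are fixed by the initialization. If some $I_j\ge5$, the procedure returns a valid cut no later than the first such level. Otherwise every cut it might return is valid, and $(4_J)$ holds. In that case the density bound for $\boldsymbol u\cdot\boldsymbol Z$ gives
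$$\Pr(\boldsymbol u\cdot\boldsymbol Z\le0)\le Q_J^{-m}+\frac{t_J2^D}{2\sigma_1}\le Q_J^{-m}+\frac{5\log P}{P^3}\le\frac1P .$$
The symmetry of $\boldsymbol\eta$ then yields $\Pr(\boldsymbol w\cdot\boldsymbol Z\le0)\le2/P$. The failure probabilities sum to at most $P^{-2}$. ■

## F Proof of Theorem 5

**Proof:** We may assume $d\ge2$. Put $\boldsymbol Z=y\boldsymbol x$. From an example and a fresh draw $\boldsymbol\xi'\sim\nu$, form
$$y(\boldsymbol x+\boldsymbol\xi-\boldsymbol\xi')=\boldsymbol Z+y(\boldsymbol\xi-\boldsymbol\xi').$$
Because $\boldsymbol\xi-\boldsymbol\xi'$ is symmetric, the new noise is independent of $\boldsymbol Z$. It can be sampled, and it vanishes with probability at least $\alpha^2$.

Consider the set
$$\mathcal K=\{\boldsymbol v:\|\boldsymbol v\|\le1,\ \boldsymbol v\cdot\boldsymbol Z\ge0\text{ almost surely}\}.$$
It contains the origin and the ball of radius $\gamma/2$ around $\boldsymbol w^*/2$. We maintain an ellipsoid $\{M\boldsymbol v:\|\boldsymbol v-\boldsymbol c\|\le1\}\supseteq\mathcal K$, starting from the unit ball. Since it contains the origin, $\|\boldsymbol c\|\le1$.

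In each round, run Cut on the data and noise multiplied by $M^\top$, with clean fraction $\alpha^2$. If it returns a classifier $\boldsymbol w$, output $M\boldsymbol w$.

If it returns a cut, translate $\boldsymbol c$ to the origin and rotate $\boldsymbol g$ onto the first axis. The remaining region is $\{\|\boldsymbol v\|\le1,\ v_1\le1/(2d)\}$. It lies in the shallow-cut ellipsoid [21] with center $-\boldsymbol e_1/(2(d+1))$ and semi-axes
$$1-\frac1{2(d+1)}\quad\text{along }\boldsymbol e_1,\qquad\sqrt{\frac{d^2-1/4}{d^2-1}}\quad\text{in the other directions.}$$
The volume is multiplied by at most $e^{-1/(8(d+1))}$, and $\|M\|$ by at most $2$. The ellipsoid always contains a ball of radius $\gamma/2$. Hence a classifier is returned within
$$N=\lceil8d(d+1)\log(2/\gamma)\rceil+1$$
rounds.

Throughout, the singular values of $M$ lie in $[\gamma/2,2^N]$, and $\gamma\le\|\boldsymbol Z\|\le1$. So Lemma 4 applies with $D=N$. Take
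$$P=\big\lceil\max\{8N,\ 2/\epsilon,\ 1/\delta,\ P_0(\alpha^2)\}\big\rceil .$$
The error is at most $2/P\le\epsilon$, and the failure probability is at most $N/P^2\le\delta$. Finally, $P\le(d\log(2/\gamma)/(\epsilon\delta))^{O(1/\alpha^2)}$, which gives the stated running time. ■

## G Proof of Theorem 6

**Proof:** For a signed measure $f$ on $\mathbb R$, write $\hat f(s)=\int e^{ist}f(dt)$ and
$$\|f\|_\Lambda=\sup_\zeta\int|\hat f|\,d\Pi_\zeta .$$
The supremum is over $\zeta=\omega+i\lambda$ with $|\omega|\le\Lambda$ and $\lambda$ a power of two in $[1/4,\Lambda]$. This norm is unchanged by translation. It does not increase under convolution with a probability measure. We use two auxiliary lemmas.

**Lemma 9** *Let $P\ge P_0(\alpha)$, let $\Lambda\in[2,2^{P/4}]$ be a power of two, and put $\tau(P)=P^{-C_\alpha}$ with the exponent of (1). Let $\mu$ be a symmetric law with $\mu(\{0\})\ge\alpha$, and let $A,A'$ be laws on $[-4,4]$. If $A(-\infty,0)\le\tau(P)$ and $\|(A-A')*\mu\|_\Lambda\le\tau(P)$, then*
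$$A'\big(-\infty,\,-10\log P/\Lambda\big)\le P^{-2}.$$

**Lemma 10** *Let $G_0,G_1,G_2$ be sets of entries of a table with finitely many columns. Suppose that for $i=0,1$,*
$$(\kappa,w),(\kappa',w')\in G_i\quad\Longrightarrow\quad(\kappa,w')\in G_{i+1}\ \text{ or }\ (\kappa',w)\in G_{i+1}.$$
*If every row has an entry in $G_0$, then some column lies entirely in $G_2$.*

We apply Lemma 9 with $\alpha^2$ in place of $\alpha$. Set
$$P_2=\big\lceil\max\{1/\epsilon,\ P_0(\alpha^2),\ C\log(2/\gamma)\}\big\rceil,\qquad P_1=\lceil2/\tau(P_2)\rceil,\qquad\tau=\tau(P_1).$$
Let $\Lambda$ be the least power of two above $30\log P_1/\gamma$. Then $\Lambda\le2^{P_2/4}$. Let $W$ be a $\gamma/2$-net of the unit sphere, of size at most $(5/\gamma)^d$.

*The learner.* An *explanation* $\kappa$ is a data distribution together with a noise law that satisfy the assumptions of the theorem. Let $A_{\kappa,w}$ be its law of the clean margin $y\,w\cdot\boldsymbol x$. Let $\mu_\kappa$ be the common one-dimensional marginal of its noise. Let $E_w$ be the empirical law of the observed margins in direction $w$.

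Call $\kappa$ *plausible* if
$$\|A_{\kappa,w}*\mu_\kappa-E_w\|_\Lambda\le\tau/4\qquad\text{for all }w\in W.$$
The learner returns any $w\in W$ whose error is at most $\epsilon$ under every plausible explanation. We show that the truth is plausible and that such a $w$ exists.

*The truth is plausible.* Consider the true $\kappa$ and $n$ examples. For fixed $w$ and $\zeta$, the integral in the definition of the norm has expectation at most $n^{-1/2}$. It changes by at most $2/n$ when one example is replaced.

Cauchy densities of scale $\lambda$ whose centers are within $\lambda$ differ by a factor of at most $3$. So it suffices to control $O(\Lambda)$ values of $\zeta$. By McDiarmid's inequality and a union bound, the truth is plausible with probability $1-\delta$ when
$$n\ge C\tau^{-2}\big(d\log(2/\gamma)+\log\Lambda+\log(1/\delta)\big).$$
This is within the claimed sample size.

*A common classifier exists.* Let $\kappa,\kappa'$ be plausible and let $w,w'\in W$. In each direction, the two explanations give noisy laws within $\tau/2$ of each other. Convolving these two relations crosswise,
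$$\big\|\big(A_{\kappa,w}*A_{\kappa',w'}-A_{\kappa',w}*A_{\kappa,w'}\big)*\mu_\kappa*\mu_{\kappa'}\big\|_\Lambda\le\tau . \tag{7}$$
Call $(\kappa,w)$ *$(\theta,\eta)$-good* if $A_{\kappa,w}(-\infty,\theta)\le\eta$.

Let $P\in\{P_1,P_2\}$ and $0\le\theta\le\gamma/2$. Suppose that $(\kappa,w)$ and $(\kappa',w')$ are both $(\theta,\tau(P)/2)$-good. Then $A_{\kappa,w}*A_{\kappa',w'}$ has mass at most $\tau(P)$ below $2\theta$. Translate by $-2\theta$ and apply Lemma 9 to (7). It shows that $A_{\kappa',w}*A_{\kappa,w'}$ has mass at most $P^{-2}$ below $2\theta-\gamma/3$. Consequently, one of $(\kappa',w)$ and $(\kappa,w')$ is $(\theta-\gamma/6,\,1/P)$-good.

Take the plausible explanations as rows and $W$ as columns. Let $G_0$, $G_1$ and $G_2$ consist of the $(\gamma/2,0)$-good, the $(\gamma/3,1/P_1)$-good and the $(\gamma/6,1/P_2)$-good entries, respectively. The previous paragraph verifies the implication in Lemma 10. The net supplies an entry of $G_0$ in every row. A column contained in $G_2$ is the required classifier. ■

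## H Proof of Lemma 9

**Proof:** Let $\Xi\sim\mu$, and build the ladder of $h(\lambda)=\mathrm E\,e^{-\lambda|\Xi|}$ with $R=4$. We show by induction that $A'(-\infty,-t_j)\le Q_j^{-m}$. The case $j=0$ holds because $t_0\ge4$.

Assume the claim at level $j$, and let $Q=Q_j$. By (1), $\tau(P)\le Q^{-m}$. Under each of $A$ and $A'$, the estimator of Lemma 3 has bias at most
$$Q^{-16}+2Q^{m/2+4}Q^{-m}\le\tfrac12 .$$
Its two expectations differ by at most $Q^{m/2+4}\,\|(A-A')*\mu\|_\Lambda\le1$. By Lemma 2(a),
$$\int\ell_j\,dA'\le\int\ell_j\,dA+2\le2P+Q^3\tau(P)+2\le2P+3 .$$
Lemma 2(b) now gives
$$A'(-\infty,-t_{j+1})\le(2P+3)\,Q_{j+1}^{-m-1}\le Q_{j+1}^{-m}.$$
The case $j=J$ proves the lemma, since $t_J=10\log P/\Lambda$. ■

## I Proof of Lemma 10

**Proof:** Assume that every column has an entry outside $G_2$. From a column, move to the row of such an entry, and then to a column where that row is in $G_0$. This process enters a cycle. After reindexing, we obtain rows $\kappa_1,\dots,\kappa_n$ and columns $w_1,\dots,w_n$ with
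$$(\kappa_i,w_i)\in G_0,\qquad(\kappa_i,w_{i+1})\notin G_2,$$
where indices are taken modulo $n$.

For all $i,k$, including $i=k$, one of $(\kappa_i,w_k)$ and $(\kappa_k,w_i)$ is in $G_1$. So at least $n(n+1)/2$ of the $n^2$ index pairs give entries of $G_1$.

On the other hand, $(\kappa_i,w_{k+1})$ and $(\kappa_k,w_{i+1})$ cannot both be in $G_1$, again including $i=k$. Otherwise $(\kappa_i,w_{i+1})$ or $(\kappa_k,w_{k+1})$ would be in $G_2$. So at least $n(n+1)/2$ index pairs give entries outside $G_1$. The two counts sum to more than $n^2$, a contradiction. ■

## J Proof of Theorem 7

**Proof:** For $\kappa=(p',\sigma')$ with $p'\le1-\alpha$, let $\nu_\kappa$ be the corresponding noise law and $\mu_\kappa$ its one-dimensional marginal. When $\sigma'=1$, the function
$$\frac1{1-p'}-\frac1{\hat\mu_\kappa(s)}$$
and its derivative are bounded by $\alpha^{-2}(1+|s|)e^{-s^2/2}$. Cauchy–Schwarz and Parseval's identity give
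$$\|f\|_1\le C\big(\|\hat f\|_2+\|\hat f'\|_2\big). \tag{8}$$
Therefore $\mu_\kappa$ has a convolution inverse $\iota_\kappa$ of total mass one and total variation norm at most $M=O(\alpha^{-2})$. By scaling, the same holds for every $\sigma'$. Set $\eta=\epsilon^4/(10^4M)$.

*Candidates.* Let $n$ bound the number of noise draws used by Theorem 5 at accuracy $\epsilon^4/2048$ and failure probability $\delta/3$. Take a grid in $(p',\log\sigma')$ with spacing $\delta\eta/(CndM)$. Some grid point $\kappa^*$ has $\nu_{\kappa^*}$ within total variation distance $\delta\eta/(3nM)$ of $\nu$.

For each grid point, run Theorem 5 with noise draws simulated from $\nu_\kappa$, stopping at its time bound. Collect the normalized outputs in a list $W$. By coupling the noise draws for $\kappa^*$, with probability at least $1-2\delta/3$ the list contains a vector of error at most $\epsilon^4/2048$.

*Selection.* Let $N_w$ be the true law of the observed margin in direction $w$, and put $A_{\kappa,w}=N_w*\iota_\kappa$. These signed measures have norm at most $M$, and they satisfy
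$$A_{\kappa,w}*A_{\kappa',w'}=A_{\kappa,w'}*A_{\kappa',w}. \tag{9}$$

From now on, measure distance by the uniform distance between cumulative functions. Convolution with a signed measure multiplies this distance by at most the norm of that measure. In particular, $A_{\kappa^*,w}$ is within $\eta$ of the true clean margin law.

Use fresh examples to estimate every $N_w$ within $\eta/(2M)$. By the DKW inequality, polynomially many suffice with probability $1-\delta/3$. Approximate each $\iota_\kappa$ within $\eta/2$ by a measure with polynomially many atoms, using quadrature at $\sigma'=1$ and rescaling. Convolving gives step functions that estimate all the $A_{\kappa,w}$ within $\eta$.

Keep $\kappa$ if both of the following hold:

- For every $w\in W$, some probability law $\bar A_{\kappa,w}$ is within $2\eta$ of the estimate. A linear program finds one.
- For some $w\in W$, the value $e(\kappa,w)=\bar A_{\kappa,w}(-\infty,0]$ is at most $\epsilon^4/1024$.

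The point $\kappa^*$ is kept, and $|e(\kappa^*,w)-\mathrm{err}(w)|\le4\eta$ for all $w\in W$.

Each $\bar A_{\kappa,w}$ is within $3\eta$ of $A_{\kappa,w}$. Evaluating (9) on $(-\infty,0]$ therefore gives, for kept $\kappa$ and $\kappa'$,
$$e(\kappa,w')\,e(\kappa',w)\le e(\kappa,w)+e(\kappa',w')+12M\eta .$$
Thus Lemma 10 applies with $G_0,G_1,G_2$ defined by $e\le\epsilon^4/1024$, $e\le\epsilon^2/16$ and $e\le\epsilon/2$. Return a column contained in $G_2$. Its error is at most $\epsilon/2+4\eta\le\epsilon$. The grid size and all the computations are within the claimed time. ■

## K Proof of Theorem 8

**Proof:** (a) Let $\mu$ be the law on $\mathbb Z$ with
$$\mu(j)=\alpha\left(\frac{\sin\pi\alpha j}{\pi\alpha j}\right)^2,\qquad\hat\mu(\theta)=\Big(1-\frac{|\theta|}{2\pi\alpha}\Big)_+\quad(|\theta|\le\pi).$$
It has $\mu(0)=\alpha$. Put $\eta=4\pi\alpha$, $\rho=1-\eta$ and $k=\lfloor\log(1/\epsilon)/(2\eta)\rfloor$. Define
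$$g(z)=\left(\frac{1+\rho}2\cdot\frac{1-z}{1-\rho z}\right)^k=\sum_{j\ge0}g_jz^j .$$
On the unit circle $|g|\le1$, with $g(1)=0$ and $|g(-1)|=1$. Also $g_0=(1-\eta/2)^k\ge\sqrt\epsilon$.

On the arc $|\theta|\le\eta/2$, which carries $\hat\mu$, we have $|1-z|\le\eta/2$ and $|1-\rho z|\ge\eta$. Hence $|g|\le2^{-k}$ and $|g'|\le2k2^{-k}/\eta$ there. The version of (8) for sequences gives
$$\|g*\mu\|_1=O(k2^{-k}/\eta).$$

On the circle $|z|=1+\eta/2$ we have $|1-\rho z|\ge\eta/2$, and so $|g|\le4^k$. By Cauchy's estimate, $\sum_{j\ge N}|g_j|\le2^{-k}$ for some $N=O(k/\eta)=O(\alpha^{-2}\log(1/\epsilon))$.

Move this tail into the $N$th coefficient, and call the resulting sequence $G$. Then
$$\sum_jG_j=0,\qquad\tfrac12\le\|G\|_1\le\sqrt N+1,\qquad\|G*\mu\|_1=O(k2^{-k}/\eta).$$
Let $A^+$ and $A^-$ be the positive and negative parts of $2G/\|G\|_1$. Both are laws on $\{0,\dots,N\}$, and only $A^+$ has mass at $0$.

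Let $y$ be uniform. In the first problem, $X\sim A^+$ if $y=1$, and $-X\sim A^-$ if $y=-1$. In the second problem, exchange $A^+$ and $A^-$. The thresholds $-1/2$ and $1/2$ separate the first and second problems, respectively. Embed them by
$$\boldsymbol x=(X/N,\,1)/\sqrt2,$$
and add noise of law $\mu$ to $X$. Both have margin at least $1/(4N)$.

The point $X=0$ has opposite labels in the two problems. Its mass is $g_0/\|G\|_1>2\epsilon$ for small $\epsilon$. A successful learner therefore distinguishes the problems. Their observed laws are $O(k2^{-k}/\eta)$ apart in total variation, so it needs $\Omega(\eta2^k/k)$ examples. Since $\log2/(8\pi)>1/40$, this exceeds $\epsilon^{-1/(40\alpha)}$ for small $\epsilon$.

(b) Let $\boldsymbol a=(1,0)$, $\boldsymbol u_1=(-1,1)$ and $\boldsymbol u_2=(1,1)$. Let $\boldsymbol\xi_1,\boldsymbol\xi_2$ be independent, where $\boldsymbol\xi_i$ is $0$ with probability $1-p$ and $\pm\boldsymbol u_i$ with probability $p/2$ each. In problem $i\in\{1,2\}$, the label is uniform, the clean input is $(y\boldsymbol a+\boldsymbol\xi_i)/3$, and the noise is $\boldsymbol\xi_{3-i}/3$.

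The two observed laws are identical. A unit vector orthogonal to $\boldsymbol u_i$ separates problem $i$ with margin $1/(3\sqrt2)>1/5$. The point $(0,1/3)$ has mass $p/4$ in both problems, with opposite labels. Hence no learner attains error below $p/4$ with probability $2/3$ in both.

(c) Let $X$ be uniform on $\{1,\dots,2n\}$, and let the two functions be $\pm(-1)^X$. Let the noise take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Under either target, each pair $(j,y)$ with $2\le j\le2n-1$ is observed with probability $1/(4n)$. The observed laws are therefore at most $1/n$ apart in total variation. Error below $1/2$ identifies the target, so it requires $\Omega(n)$ examples. ■
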